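# Learning Online State Exploration: Tight Sample Bounds for Composable Costs and the Price of Hidden Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online state exploration, introduced by Im, Moseley, Xu and Zhang, an algorithm moves through a $d$-dimensional space until it dominates a hidden target. This paper determines how much past instances can help. Targets come from an unknown distribution on a finite grid, and the benchmark is the expected cost of the best strategy that knows the distribution. Running time is not restricted.

Under the original assumptions alone, every sample size admits an instance on which the ratio remains $\Omega((1+\gamma)d)$, where $\gamma$ is the penalty factor. We then consider composable costs, a subadditive class containing online bidding and multi-dimensional knapsack cover. If every target costs at least $1$ and every single coordinate costs at most $H$, the optimal ratio with $s$ past targets is $1+\Theta(d\cdot\min\{1,\sqrt{H/s}\})$ for all $d\ge3$.

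If past targets stay hidden and only the oracle's answers are seen, no number of training runs polynomial in $d$ and $1/\epsilon$ guarantees ratio $1+\epsilon$, even for knapsack cover with $H=1$. For composable costs, $\tilde O(d^2H)$ uncharged training runs still give ratio $O(\log d)$.

**Keywords:** Online Search · Learning-augmented Algorithms · Sample Complexity · Lower Bounds

## 1 Introduction

Learning-augmented algorithms use past data to get around worst-case lower bounds [14]. Their analysis usually has two steps. One shows that an algorithm does well given an accurate prediction, and then that a good prediction can be learned from polynomially many samples. This leaves open what performance a given amount of data can buy when the form of the prediction is unrestricted.

Several works study learning an algorithm from samples, following Gupta and Roughgarden [8]. Chawla et al. [3] learn search orders for Pandora's box from polynomially many samples, and note that the number must grow with the range of the costs. Anand et al. [2] give nearly tight sample bounds for one-dimensional online search with features. Hebbar et al. [10] obtain tight bounds in a different model, where part of the actual input is sampled.

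Our starting point is the online state exploration problem (OSEP) of Im, Moseley, Xu and Zhang [11]. They give a $((\gamma+1)ed+e)$-competitive algorithm, and an algorithm whose ratio is $2(1+\gamma)d-\gamma$ when a predicted target is correct. They also show that a prediction minimizing the expected error can be learned from polynomially many samples.

**Learning to Explore.** Two features of these results motivate this paper. First, the guarantee remains linear in $d$ however many samples are used, even if the distribution admits a strategy of constant ratio. Second, the learner is shown past targets, although in OSEP only the oracle ever knows the target.

> *How far can past instances reduce the cost of exploration, and does it matter whether their targets were revealed?*

### 1.1 The Learning Problem

We recall the model of [11]. Write $\mathbf u\succeq\mathbf v$ if $u_i\ge v_i$ for all $i$, and $\mathbf u\vee\mathbf v$ for the coordinatewise maximum, or *join*. The algorithm starts at $\mathbf 0$, and an oracle stops it as soon as its state dominates the target $\mathbf t$. A move costs $c(\mathbf u,\mathbf v)=\mathsf D(\mathbf u,\mathbf v)+\mathsf P(\mathbf u)$, under the following assumptions.

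- (Identity) $\mathsf D(\mathbf u,\mathbf u)=0$.
- (Monotonicity) $f(\mathbf u):=\mathsf D(\mathbf 0,\mathbf u)$ is nondecreasing.
- (Submodularity) If $\mathbf u\succeq\mathbf v$ and $x\ge0$, then $\mathsf D(\mathbf u,\mathbf u+x\mathbf e_i)\le\mathsf D(\mathbf v,\mathbf v+x\mathbf e_i)$.
- (Penalty) $\mathsf P(\mathbf u)\le\gamma\max_i f(u_i\mathbf e_i)$.

The offline optimum is $f(\mathbf t)$, and every target has $f(\mathbf t)\ge1$.

We assume that the states form a finite product grid containing $\mathbf 0$, with largest state $\top$. None of our upper bounds depends on the size of the grid. The instance has *range* $H\ge1$ if $f(u_i\mathbf e_i)\le H$ for every state $\mathbf u$ and every $i$.

A *strategy* is a sequence of states from $\mathbf 0$ to $\top$, followed until the oracle stops it. For a target distribution $\mathcal D$, let $\mathrm{OPT}(\mathcal D)\ge1$ be the least expected cost of a strategy. A *learner* knows the costs, sees $s\ge1$ independent targets from $\mathcal D$, and outputs a strategy. It has *ratio* $R$ if, for every $\mathcal D$, its expected cost on a fresh target is at most $R\cdot\mathrm{OPT}(\mathcal D)$. The expectation includes the samples and the learner's coins.

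Learning a prediction of any kind and passing it to an online algorithm is one such learner. Our lower bounds therefore apply to every type of prediction.

### 1.2 Composable Instances and Applications

**Definition 1.** *An instance is* composable *if only upward moves are allowed,*
$$f(\mathbf u\vee\mathbf v)\le f(\mathbf u)+f(\mathbf v)\quad\text{for all }\mathbf u,\mathbf v,$$
*and every upward move from $\mathbf u$ to $\mathbf v$ satisfies $f(\mathbf v)-f(\mathbf u)\le c(\mathbf u,\mathbf v)\le f(\mathbf v)$.*

The name follows a similar assumption in [2]. Two applications from [11] satisfy it.

**Online Bidding.** Here $d=1$, and raising the bid from $u$ to $v$ costs $v$.

**Multi-dimensional Knapsack Cover.** Here $f(\mathbf u)$ is the least cost of a multiset of items covering $\mathbf u$, and $c(\mathbf u,\mathbf v)=f(\mathbf v-\mathbf u)$. The conditions hold because $f$ is monotone and subadditive.

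### 1.3 Our Contributions

Throughout, let
$$\Delta=d\cdot\min\{1,\sqrt{H/s}\},\qquad L=1+\lfloor\log_2H\rfloor,\qquad \Delta'=d\cdot\min\{1,\sqrt{L/s}\}.$$

**Table 1.** Bounds for the worst instance of each class. The first row assumes $d\ge5$ and the others $d\ge3$. The last lower bound is for large even $d$ and $1/d\le\epsilon\le1/16$.

| Instances | Data | Lower bound | Upper bound |
|---|---|---|---|
| General | $s$ targets | $\Omega((1+\gamma)d)$ (Theorem 1) | $(\gamma+1)ed+e$ [11] |
| Composable | $s$ targets | $1+\Omega(\Delta)$ (Theorem 2) | $1+O(\Delta)$ (Theorems 3, 4) |
| Composable, cost divided by $f(\mathbf t)$ | $s$ targets | $\Omega(1+\Delta')$ (Theorem 5) | $O(1+\Delta')$ (Theorem 5) |
| Composable | oracle answers | ratio $1+\epsilon$ needs $d^{\Omega(\log(1/\epsilon))}$ runs (Theorem 6) | ratio $O(\log d)$ from $\tilde O(d^2H)$ runs (Theorem 7) |

The main result is the second row, which has no logarithmic gap at any sample size. For example, ratio $1+\epsilon$ with $\epsilon\le1$ takes $\Theta(d^2H/\epsilon^2)$ samples once $d$ is large. The ratio also starts to improve when $s$ is far below $d$, although the sets $\{\mathbf t:\mathbf t\preceq\mathbf u\}$ can have VC dimension $d$. All lower bounds for composable instances use knapsack cover.

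Several tools come from earlier work.

- Lemma 1 is the stable lottery theorem of Cheng et al. [4], with dimensions as voters.
- Lemma 2 combines it with leave-one-out analysis [9] and an entropy argument. Combining a few hypotheses to remove a logarithm is familiar from PAC learning [1].
- Lemma 3 uses offset symmetrization [13] and a shallow packing bound [6], proved by Dudley's random extraction [5].
- Theorem 6 adapts the statistical query hardness of parities [12], which Feldman [7] applied to agnostic learning of conjunctions.

## 2 Algorithms and Analysis

Section 2.1 develops a subroutine that learns one state under a budget. Section 2.2 shows why an assumption such as composability is needed. Section 2.3 proves the main result.

### 2.1 Algorithmic Intuition and Framework

Fix a composable instance. For a distribution $\mathcal Q$ on states, let
$$p_{\mathcal Q}(B)=\min_{f(\mathbf u)\le B}\ \Pr_{\mathbf t\sim\mathcal Q}[\mathbf t\not\preceq\mathbf u].$$

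**Proposition 1.** $\sum_{j\ge0}2^jp_{\mathcal D}(2^j)\le2\,\mathrm{OPT}(\mathcal D)$.

*Proof.* Let $\mathbf u$ be the last state that a strategy reaches with total cost at most $x$. Then $f(\mathbf u)\le x$, and the strategy pays more than $x$ exactly when $\mathbf t\not\preceq\mathbf u$. Hence $\mathrm{OPT}(\mathcal D)\ge\int_0^\infty p_{\mathcal D}(x)\,dx$. The interval $[2^{j-1},2^j]$ contributes at least $2^{j-1}p_{\mathcal D}(2^j)$. ∎

**Algorithmic Intuition.** For each budget $B$, we want a state whose failure probability is comparable to $p_{\mathcal D}(B)$. Spending more can replace data. By paying $KB$ without looking at the samples, we can match any state of cost $B$ in all but $d/(K+1)$ dimensions on average. The samples then only have to account for the remaining dimensions.

**Lemma 1 ([4]).** *For every $B>0$ and integer $K\ge1$, there is a random state $\mathbf z$ with $f(\mathbf z)\le KB$ such that $\mathbb E|\{i:u_i>z_i\}|\le d/(K+1)$ whenever $f(\mathbf u)\le B$.*

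*Proof.* By the minimax theorem, it suffices to answer each distribution of $\mathbf u$. Let $\mathbf z$ be the join of $K$ independent draws from that distribution. By symmetry, $u_i$ is the unique maximum of the $K+1$ values with probability at most $1/(K+1)$. ∎

**Algorithmic Framework.** For a set $I$ of sample indices, let $\mathbf t(I)=\bigvee_{a\in I}\mathbf t^a$, with $\mathbf t(\emptyset)=\mathbf 0$. Call $I$ *affordable* if $f(\mathbf t(I))\le B$.

> **Algorithm 1.** $\mathrm{LEARN}(B,K)$ on samples $\mathbf t^1,\dots,\mathbf t^s$
> 1. Draw $\mathbf z$ as in Lemma 1, independently of the samples.
> 2. Draw $I$ and $I'$ independently and uniformly from the affordable subsets of $[s]$.
> 3. Return $\mathbf y=\mathbf z\vee\mathbf t(I)\vee\mathbf t(I')$.

**Lemma 2.** *The output satisfies $f(\mathbf y)\le(K+2)B$. If the samples and $\mathbf t$ are independent draws from any distribution $\mathcal Q$ on states, then*
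$$\Pr[\mathbf t\not\preceq\mathbf y]\le6p_{\mathcal Q}(B)+\frac{4d}{Ks}.$$

*Proof.* The cost bound follows from Definition 1. For the second claim, draw $n=s+1$ samples, and fix them and $\mathbf z$. For $a\in[n]$, let $I$ be a uniform affordable subset of $[n]\setminus\{a\}$, and define
$$\kappa_a=\Pr[I\cup\{a\}\text{ is not affordable}],$$
$$\beta_a=\Pr[I\cup\{a\}\text{ is affordable and }\mathbf t^a\not\preceq\mathbf z\vee\mathbf t(I)].$$
When run on the other $s$ samples, the algorithm misses $\mathbf t^a$ only if both of its independent subsets fail. This has probability at most $(\beta_a+\kappa_a)^2\le2\beta_a+\kappa_a^2$. By exchangeability,
$$\Pr[\mathbf t\not\preceq\mathbf y]\le\frac1n\,\mathbb E\sum_a(2\beta_a+\kappa_a^2).\tag{1}$$

Let $W$ be a uniform affordable subset of $[n]$. Subsets of affordable sets are affordable, so $\Pr[a\notin W]\ge1/2$. The map $I\mapsto I\cup\{a\}$ therefore gives
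$$\beta_a\le2\Pr[a\in W\text{ and }\mathbf t^a\not\preceq\mathbf z\vee\mathbf t(W\setminus\{a\})].$$
In this event, sample $a$ is the unique maximum of $W$ in some dimension where $\mathbf t(W)$ exceeds $\mathbf z$. Different samples use different dimensions. Since $f(\mathbf t(W))\le B$ and $W$ does not depend on $\mathbf z$, Lemma 1 gives $\mathbb E\sum_a\beta_a\le2d/(K+1)$.

The same map shows that
$$\Pr[a\in W]=\frac{1-\kappa_a}{2-\kappa_a}\le\frac12-\frac{\kappa_a}4.$$
By Pinsker's inequality, the indicator of $a\in W$ has entropy at most $\ln2-\kappa_a^2/8$. Suppose that the state attaining $p_{\mathcal Q}(B)$ misses $q$ samples. Every subset of the remaining samples is affordable, so $W$ has entropy at least $(n-q)\ln2$. Subadditivity of entropy yields
$$\sum_a\kappa_a^2\le8q\ln2\le6q.$$
Finally, $\mathbb Eq=np_{\mathcal Q}(B)$. Substituting both bounds in (1) completes the proof. ∎

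### 2.2 Warm-Up: General Instances

Without composability, the worst-case algorithm of [11] is optimal up to a constant factor for every sample size.

**Theorem 1.** *For every $d\ge5$, $\gamma\ge0$ and $s\ge1$, there is an OSEP instance of range $1$ on which every learner with $s$ samples has ratio $\Omega((1+\gamma)d)$.*

*Proof.* Let $n=\lfloor(d-1)/2\rfloor$, $\Phi=1+(1+\gamma)(n-1)$, $m=4s$ and $q=\lceil4\Phi m\rceil$. The first $2n$ coordinates take values in $\{0,\dots,q\}$ and form $n$ pairs. The next coordinate holds a label, and any remaining coordinate is always zero. Let $b(\mathbf u)$ count the pairs whose sum exceeds $q$.

For $x\in[q]^n$, let $\mathbf t(x)$ have pairs $(x_i,q-x_i)$ and label $0$. Give every sequence $Z=(x^1,\dots,x^m)$ its own positive label. The *$Z$-states* are the states $\mathbf t(x^a)$ with this label in place of $0$. The costs are as follows.

- For $\mathbf u\ne\mathbf 0$, set $f(\mathbf u)=1+(1+\gamma)\max\{b(\mathbf u)-1,0\}$.
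- Raising a single coordinate has distance $1$.
- Staying put, or moving between two $Z$-states with the same $Z$, has distance $0$.
- Every other move from a nonzero state has distance $\Phi$.
- The penalty is $\gamma$ if $b(\mathbf u)\ge1$, and $0$ otherwise.

Distinct $Z$-states with the same $Z$ are incomparable, so these rules do not conflict. They satisfy the four assumptions of Sect. 1.1 with $H=1$. Raising one coordinate increases $b$ by at most one, so no move increases $f$ by more than its cost. Thus every walk to $\mathbf u$ costs at least $f(\mathbf u)$.

Choose $Z$ uniformly, and let $\mathcal D$ output $\mathbf t(x^a)$ for a uniform $a\in[m]$. Visiting all $Z$-states costs $1$, so $\mathrm{OPT}(\mathcal D)=1$. With probability at least $1-s/m$, the index of the fresh target was not sampled. In that case its vector $x$ is uniform and independent of the samples.

With total cost below $\Phi$, a strategy visits at most $\Phi m$ distinct nonzero states. Each has a pair with sum at most $q$, and so dominates at most a $1/q$ fraction of the targets $\mathbf t(x)$. The learner therefore pays at least $\Phi$ with probability at least $1-s/m-\Phi m/q\ge1/2$. ∎

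### 2.3 Algorithms Leveraging Samples

We first prove the lower bound, and then match it with one algorithm for small samples and another for large samples.

#### Lower Bound

**Theorem 2.** *For every $d\ge3$ and $H\ge1$, there is a knapsack cover instance of range $H$ on which, for every $s$, every learner has ratio $1+\Omega(\Delta)$.*

*Proof.* Let $n=d-1$, index the dimensions by $0,\dots,n$, and use the grid $\{0,1\}^d$. Item $i$ covers only dimension $i$. Its cost $c_i$ is $1$ for $i=0$ and $H$ otherwise. The target is $\mathbf e_i$ with probability $p_i$, where $p_0$ takes all mass not assigned below.

Buying items one at a time never hurts, so we may regard a strategy as an order of the items. Its expected cost is
$$\sum_ic_ip_i+\sum_{j\text{ before }i}c_jp_i.$$
Sorting by decreasing $p_i/c_i$ minimizes every pair's contribution simultaneously. Hence the excess over $\mathrm{OPT}(\mathcal D)$ is at least
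$$H\sum_{i,j\ge1,\ j\text{ before }i}(p_i-p_j)^+.\tag{2}$$
We choose $\mathcal D$ at random so that $\mathrm{OPT}(\mathcal D)\le3/2$ always holds and (2) has expectation $\Omega(\Delta)$. Let $k=\lceil\sqrt{s/H}\rceil$, and note that $k\le2d/\Delta$.

*Case 1: $k\le n/2$.* Form $k$ disjoint groups of $b=\lfloor n/k\rfloor\ge2$ dimensions from $[n]$. Independently choose one uniform *active* dimension in each group. Give each active dimension probability $\alpha=1/(2k^2H)$, and give the other dimensions of $[n]$ probability zero. Buying item $0$ and then the active items shows that
$$\mathrm{OPT}(\mathcal D)\le1+k\alpha\cdot kH=3/2.$$

Let $m$ be the number of groups that do not appear in the sample. Since $\alpha s\le1/2$, we have $\mathbb Em\ge k/2$. Given the sample, the active dimensions of these groups are still independent and uniform. For each pair among their $mb$ dimensions, the later one is active and the earlier one inactive with probability at least $1/(2b)$. Thus (2) has expectation at least
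$$\frac{H\alpha}{2b}\,\mathbb E\binom{mb}2\ge\frac{H\alpha b}8\,\mathbb Em^2\ge\frac b{64}.$$
Finally, $b\ge n/(2k)\ge\Delta/6$.

*Case 2: $k>n/2$.* Here $\Delta<6$. Let $\alpha=1/(4n^2H)$ and $\delta=\frac12\min\{1,n\sqrt{H/s}\}\ge\Delta/12$. Set $p_i=\alpha(1+\delta\sigma_i)$ for independent uniform signs $\sigma_1,\dots,\sigma_n$. Then $\mathrm{OPT}(\mathcal D)\le1+2n\alpha\cdot nH=3/2$.

Fix $i\ne j$ in $[n]$. Condition on the other signs and on the event $\sigma_i\ne\sigma_j$, which has probability $1/2$. The two possible laws of the sample have Kullback–Leibler divergence
$$2s\alpha\delta\ln\frac{1+\delta}{1-\delta}\le8s\alpha\delta^2\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. The learner therefore orders $i$ and $j$ wrongly with conditional probability at least $1/4$. Hence (2) has expectation at least
$$\binom n2\cdot\frac18\cdot2\alpha\delta H\ge\frac\delta{64}.\qquad∎$$

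#### An Algorithm for Few Samples

**Theorem 3.** *On every composable instance of range $H$, Algorithm 2 has ratio $O(1+\Delta)$. Moreover, it pays at most $32d\cdot f(\mathbf t)$ on every target, whatever the samples.*

Let $\mathbf w(x)$ be the largest state with $f(w_i\mathbf e_i)\le x$ for all $i$. It costs at most $dx$, dominates every target of cost at most $x$, and equals $\top$ for $x\ge H$.

> **Algorithm 2.** Doubling with learned states
> 1. Set $K=\lceil\Delta\rceil$, and let $J\ge0$ be the least integer with $K2^J\ge dH$.
> 2. For $0\le j<J$, set $\mathbf y_j=\mathrm{LEARN}(2^j,K)\vee\mathbf w(K2^j/d)$. Set $\mathbf y_J=\top$.
> 3. Visit $\mathbf u_j=\mathbf y_0\vee\dots\vee\mathbf y_j$ for $j=0,\dots,J$, skipping repetitions.

*Proof of Theorem 3.* We have $f(\mathbf y_j)\le4K2^j$, so the move to $\mathbf u_j$ costs at most $f(\mathbf u_j)\le8K2^j$.

Let $j\ge0$ be the least integer with $K2^j\ge df(\mathbf t)$. The algorithm stops by phase $j$, and $K2^j\le2df(\mathbf t)$ because $K\le d$. It pays at most $16K2^j\le32df(\mathbf t)$. This proves the second claim, and also the first when $s<H$, since then $\Delta=d$.

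For $s\ge H$, use Lemma 2, Proposition 1 and $2^J\le2dH/K$. The expected cost is at most
$$8K+16K\sum_{j<J}2^j\Pr[\mathbf t\not\preceq\mathbf y_j]\ \le\ 8K+192K\cdot\mathrm{OPT}(\mathcal D)+\frac{128d^2H}{Ks}.\tag{3}$$
Since $d^2H/s=\Delta^2\le K^2$, this is at most $328K\cdot\mathrm{OPT}(\mathcal D)$. ∎

#### An Algorithm for Many Samples

**Theorem 4.** *On every composable instance of range $H$, if $\Delta\le1/2$, then Algorithm 3 has ratio $1+O(\Delta)$.*

> **Algorithm 3.** Truncated empirical optimum
> 1. Set $\Gamma=dH$ and $\Lambda=2\Gamma\ln(1/\Delta)$.
> 2. Find a strategy $\hat{\mathcal S}$ of least average cost on the samples.
> 3. Follow $\hat{\mathcal S}$ to its last state of total cost at most $\Lambda$, and then move to $\top$.

Let $g(\mathbf u)=\Pr[\mathbf t\not\preceq\mathbf u]$, and let $\hat g(\mathbf u)$ be the corresponding sample frequency. We need a relative deviation bound without a logarithmic factor.

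**Lemma 3.** *For $0<\epsilon\le1$, the variable $Z_\epsilon=\max_{\mathbf u}\big(g(\mathbf u)-(1+\epsilon)\hat g(\mathbf u)\big)$ satisfies $\mathbb EZ_\epsilon=O(d/(\epsilon s))$.*

*Proof.* Let $\hat g'$ come from an independent second sample. By Jensen's inequality, replacing $g$ by $\hat g'$ can only increase $\mathbb EZ_\epsilon$. Write
$$\hat g'-(1+\epsilon)\hat g=(1+\tfrac\epsilon2)(\hat g'-\hat g)-\tfrac\epsilon2(\hat g'+\hat g).$$
Swap corresponding points of the two samples according to uniform signs $\sigma_a$, and maximize over each sample separately. This gives
$$s\,\mathbb EZ_\epsilon\le3\,\mathbb E\max_{A\in\mathcal A}\big(\sigma(A)-\epsilon|A|/3\big).\tag{4}$$
Here $\sigma(A)=\sum_{a\in A}\sigma_a$, and $\mathcal A$ consists of the sets $\{a:\mathbf t^a\not\preceq\mathbf u\}$, including $\emptyset$. From now on, fix the sample.

*Counting.* Each $A\in\mathcal A$ is a union $A^1\cup\dots\cup A^d$, where $A^i$ is a prefix of the indices sorted by decreasing $i$-th coordinate. The $d$ numbers $|A^i\setminus(A^1\cup\dots\cup A^{i-1})|$ determine $A$ and sum to $|A|$. Hence at most
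$$\binom{\lfloor m\rfloor+d}{d}\le\big(e(1+m/d)\big)^d$$
members have size at most $m$. The same holds after restricting to any subset of the indices.

*Packing.* Suppose $M\ge2$ members have size at most $k$ and pairwise symmetric differences of size at least $\delta k$, where $0<\delta\le2$. Keep each index independently with probability $\pi=\min\{1,4\ln M/(\delta k)\}$. The restricted sets are all distinct with probability at least $7/8$. Their average size is at most $2\pi k$ with probability at least $1/2$.

Some outcome therefore leaves at least $M/2$ distinct sets of size at most $16\ln M/\delta$. With $x=(\ln M)/d$, the counting bound gives
$$x\le2+\ln(1+16x/\delta)\le2+\ln(16/\delta)+(1+x)/2.$$
Thus $\ln M\le d(5+2\ln(16/\delta))$.

*Chaining.* Let $X_k=\max\{\sigma(A):A\in\mathcal A,\ |A|\le k\}\ge0$. Let $N(r)$ be the covering number of these sets at radius $r$ in the metric $|A\triangle A'|^{1/2}$. Dudley's inequality in tail form [15, Theorem 8.1.6] gives an absolute constant $C$ such that, with probability at least $1-2e^{-\lambda^2}$,
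$$X_k\le C\Big(\int_0^{\sqrt{2k}}\sqrt{\ln N(r)}\,dr+\lambda\sqrt{2k}\Big).$$
By the packing bound, the integral is $O(\sqrt{dk})$. Hence $\mathbb EX_k^4=O(d^2k^2)$.

Put $k_j=2^jd/\epsilon^2$. The maximum in (4) is at most $X_{k_0}+\sum_{j\ge1}(X_{k_j}-\epsilon k_j/6)^+$. Using $(X-a)^+\le X^4/a^3$, its expectation is at most
$$O(d/\epsilon)+\sum_{j\ge1}O\Big(\frac{d^2}{\epsilon^3k_j}\Big)=O(d/\epsilon).\qquad∎$$

*Proof of Theorem 4.* Let $\hat\rho$ be the average cost of $\hat{\mathcal S}$ on the samples. Comparing with an optimal strategy for $\mathcal D$ gives $\mathbb E\hat\rho\le\mathrm{OPT}(\mathcal D)$.

Let $G(x)$ and $\hat G(x)$ be the values of $g$ and $\hat g$ at the last state of $\hat{\mathcal S}$ with total cost at most $x$. Put $V(x)=\int_x^\infty\hat G$, so that $V(0)=\hat\rho$. A direct move to $\top$ costs at most $\Gamma$ from any state, so the optimality of $\hat{\mathcal S}$ implies $V(x)\le\Gamma\hat G(x)$. Since $V'=-\hat G$ almost everywhere,
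$$V(x)\le\hat\rho\,e^{-x/\Gamma}.\tag{5}$$

Given the sample, the expected cost of Algorithm 3 is at most $\int_0^\Lambda G+\Gamma G(\Lambda)$. On $[0,\Lambda]$, set $\epsilon(x)=\Delta e^{x/(2\Gamma)}\le1$. Then
$$G(x)\le\hat G(x)+\epsilon(x)\hat G(x)+Z_{\epsilon(x)}.$$
The first term integrates to at most $\hat\rho$. By integration by parts and (5), the second integrates to at most $2\Delta\hat\rho$. By Lemma 3 and $d\Gamma/s=\Delta^2$, the integral of the third has expectation $O(d\Gamma/(s\Delta))=O(\Delta)$.

Finally, $\Lambda\ge\Gamma$ and $\hat G$ is nonincreasing, so $\Gamma\hat G(\Lambda)\le V(\Lambda-\Gamma)\le e\Delta^2\hat\rho$. Therefore
$$\Gamma\,\mathbb EG(\Lambda)\le2e\Delta^2\,\mathbb E\hat\rho+\Gamma\,\mathbb EZ_1=O(\Delta^2)\cdot\mathrm{OPT}(\mathcal D).$$
Adding the terms proves the theorem. ∎

Using Theorem 3 for $\Delta>1/2$ and Theorem 4 otherwise gives the main result.

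**Corollary 1.** *For all $d\ge3$, $H\ge1$ and $s\ge1$, the best ratio that can be guaranteed on all composable instances of range $H$ is $1+\Theta(d\cdot\min\{1,\sqrt{H/s}\})$. The same holds for knapsack cover.*

## 3 Extensions: Another Objective and Weaker Data

### 3.1 Expected Competitive Ratio

The factor $H$ comes from rare, expensive targets. Suppose instead that we measure a strategy by $\mathbb E[\mathrm{cost}/f(\mathbf t)]$, as in [2], and compare with the least possible value $\mathrm{OPT}'(\mathcal D)\ge1$. Then $H$ is replaced by its logarithm.

**Theorem 5.** *Under this objective, for $d\ge3$, the best ratio that can be guaranteed on all composable instances of range $H$ is $\Theta(1+\Delta')$.*

*Proof.* *Upper bound.* Run Algorithm 2 with $K=\lceil\Delta'\rceil$ and one change. In phase $j$, let $\tau_j=\max\{1,K2^j/d\}$. Independently keep each sample $\mathbf t$ with probability $\min\{1,\tau_j/f(\mathbf t)\}$, and otherwise replace it by $\mathbf 0$. The worst-case bound $32d$ is unchanged and settles the case $s<L$.

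Let $p'(B)=\min_{f(\mathbf u)\le B}\mathbb E\big[\mathbf 1[\mathbf t\not\preceq\mathbf u]/f(\mathbf t)\big]$. The proof of Proposition 1 gives $\sum_j2^jp'(2^j)\le2\,\mathrm{OPT}'(\mathcal D)$. The distribution $\mathcal Q$ of the modified samples has $p_{\mathcal Q}(B)\le\tau_jp'(B)$.

Every target missed by $\mathbf y_j$ costs at least $\tau_j$, so it is kept with probability exactly $\tau_j/f(\mathbf t)$. Lemma 2 yields
$$\mathbb E\big[\mathbf 1[\mathbf t\not\preceq\mathbf y_j]/f(\mathbf t)\big]\le6p'(2^j)+\frac{4d}{\tau_jKs}.$$
In $\sum_{j<J}2^j/\tau_j$, the terms with $K2^j\le d$ sum to at most $2d/K$. There are at most $L$ other terms, each equal to $d/K$. As in (3), the objective is at most
$$8K+192K\cdot\mathrm{OPT}'(\mathcal D)+\frac{192d^2L}{Ks},$$
which is $O(K)\cdot\mathrm{OPT}'(\mathcal D)$ when $s\ge L$.

*Lower bound.* Use one unit-cost, unit-size item per dimension, on the grid $\{0,1,2,4,\dots,2^{L-1}\}^d$. Let $n=d-1$ and $k=\lceil\sqrt{s/L}\rceil$. If $k>n/2$, then $\Delta'<6$ and there is nothing to prove.

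Otherwise, form $k$ groups of size $b=\lfloor n/k\rfloor\ge\Delta'/6$ as in Theorem 2. For each scale $0\le j<L$ and each group, independently choose a uniform dimension $i$ of the group. Give the target $2^j\mathbf e_i$ probability $\alpha=1/(2k^2L)$, and put the remaining mass on $\mathbf e_0$.

Covering $\mathbf e_0$ and then the chosen targets in order of scale costs at most $3k2^j$ through scale $j$. Hence $\mathrm{OPT}'(\mathcal D)\le1+3k\cdot kL\alpha=5/2$.

Fix a scale $j$, and let $m$ count the groups whose target at this scale was not sampled. Again $\mathbb Em\ge k/2$. Given the sample, each of their $mb$ dimensions is the chosen one with probability $1/b$. Raising $r$ of them to $2^j$ costs at least $r2^j$. The scale thus contributes at least
$$\mathbb E\sum_{r=1}^{mb}\frac{r\alpha}b\ge\frac{\alpha k^2b}8=\frac b{16L}$$
to the learner's objective. Summing over the scales gives $\Omega(\Delta')$. ∎

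### 3.2 Hidden Past Targets

Now suppose that past targets are never revealed. In a *training run*, the learner submits a strategy, a fresh target is drawn from $\mathcal D$, and the learner sees only the step at which the oracle stops it. Runs may be chosen adaptively and may use any grid states. Their cost is not charged.

With revealed targets and $H=1$, ratio $1+\epsilon$ takes $O(d^2/\epsilon^2)$ samples. With training runs, no polynomial suffices.

**Theorem 6.** *Let $d=2n$ and let $\ell$ be an integer with $2\le\ell\le n/2$. There is a knapsack cover instance of range $1$ on which ratio $1+2^{-\ell-2}$ requires at least $\frac12\sqrt{\binom n\ell/d}$ training runs. In particular, for large even $d$ and $1/d\le\epsilon\le1/16$, ratio $1+\epsilon$ requires $d^{\Omega(\log(1/\epsilon))}$ runs.*

*Proof.* The dimensions are the pairs in $[n]\times\{0,1\}$, and the grid is $\{0,1\}^d$. For $x\in\{0,1\}^n$, the target $\mathbf t(x)$ demands the dimensions $(i,x_i)$.

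For each $\ell$-set $S\subseteq[n]$ and each $z\in\{0,1\}^S$, a unit-cost item $(S,z)$ covers everything except the dimensions $(i,1-z_i)$ with $i\in S$. It covers $\mathbf t(x)$ exactly when $x_S=z$. Two items with the same $S$ and complementary $z$ cover everything.

Let $\mathcal D_S$ draw $x$ uniformly subject to even parity on $S$. An item $(S,z)$ with $z$ of even parity succeeds with probability $2^{1-\ell}$. An item $(S',z)$ with $S'\ne S$ succeeds with probability $2^{-\ell}$. Every move costs at least $1$, so $\mathrm{OPT}(\mathcal D_S)=2-2^{1-\ell}$.

If the learner's first move costs $1$, its first state lies below some item $(\hat S,z)$, chosen by a fixed rule. Otherwise the move costs at least $2$, and we choose $\hat S$ arbitrarily. Whenever $\hat S\ne S$, the strategy's expected cost is at least $2-2^{-\ell}$. Ratio $1+2^{-\ell-2}$ therefore forces $\Pr[\hat S=S]\ge1/2$ under every $\mathcal D_S$.

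Let $N=\binom n\ell\ge4$, and compare with the learner's behavior when $x$ is uniform on the whole cube. A strategy has at most $d$ moves, so the stopping step partitions the cube into at most $d$ classes $E_b$. The density of $\mathcal D_S$ is $1+\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. By Parseval's identity and Cauchy–Schwarz, the total variation distance for one run, averaged over $S$, is
$$\frac1{2N}\sum_S\sum_b\big|\mathbb E[\mathbf 1_{E_b}\chi_S]\big|\le\frac12\sum_b\sqrt{\frac{\Pr[E_b]}N}\le\frac12\sqrt{\frac dN}.$$

Couple the two executions until their first different answer. The strategies of the uniform execution do not depend on $S$. After $T$ runs, the executions therefore differ with probability at most $\frac T2\sqrt{d/N}$ on average over $S$. In the uniform execution, $\hat S=S$ has average probability $1/N\le1/4$. Hence $\frac T2\sqrt{d/N}\ge1/4$, as required.

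For the last claim, take $\ell=\lfloor\log_2(1/\epsilon)\rfloor-2$ and use $N\ge(n/\ell)^\ell$. ∎

Hiding the targets costs only logarithmic factors if a coarser guarantee is acceptable.

**Theorem 7.** *On every composable instance with $d\ge3$ and range $H$, and for every $s\ge1$, ratio $O((1+\Delta)\log d)$ is achievable with $s\lceil\ln d\rceil\lceil\log_2(dH)\rceil$ training runs. In particular, $O(d^2H\log d\log(dH))$ runs give ratio $O(\log d)$.*

*Proof.* A *probe* from a state $\mathbf v$ is the following run. Move to $\mathbf v$, take the dimensions in uniformly random order, and raise each through all of its remaining grid values.

If $\mathbf t\preceq\mathbf v$, record $\mathbf 0$. Otherwise the run stops while raising the last dimension $i$ with $t_i>v_i$, exactly at the value $t_i$. Record $t_i\mathbf e_i$. The index $i$ is uniform among the dimensions with $t_i>v_i$. The record is always dominated by $\mathbf t$, so its distribution $\mathcal Q$ satisfies $p_{\mathcal Q}(B)\le p_{\mathcal D}(B)$.

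Let $r=\lceil\ln d\rceil$ and $\mathbf v_0=\mathbf 0$. For $h=1,\dots,r$, make $s$ probes from $\mathbf v_{h-1}$ and apply $\mathrm{LEARN}(B,K)$ to the records. Join its output with $\mathbf v_{h-1}$ to obtain $\mathbf v_h$. Then $f(\mathbf v_r)\le r(K+2)B$.

For a fresh target, let $N_h$ count the dimensions in which it exceeds $\mathbf v_h$. With the convention $0/0=0$, round $h$ misses a fresh record with probability $\mathbb E[N_h/N_{h-1}]$. By Lemma 2, this is at most
$$\xi:=6p_{\mathcal D}(B)+\frac{4d}{Ks}.$$
If $N_r\ge1$, the product of the $r$ ratios $N_h/N_{h-1}$ is at least $1/d\ge e^{-r}$. Their sum is then at least $r/e$ by the AM–GM inequality. Markov's inequality gives $\Pr[\mathbf t\not\preceq\mathbf v_r]\le e\xi$.

Use $\mathbf v_r$ in place of the output of LEARN in each of the $J\le\lceil\log_2(dH)\rceil$ learning phases of Algorithm 2. All cost bounds in the proof of Theorem 3 grow by a factor of at most $er$. ∎

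## 4 Conclusion

This paper determines the value of past targets in online state exploration. Under the original assumptions, they give no asymptotic improvement on the worst instance. For composable costs of range $H$, the optimal ratio is $1+\Theta(d\cdot\min\{1,\sqrt{H/s}\})$.

For hidden past targets, our bounds do not match. Polynomially many runs give ratio $O(\log d)$ but cannot give ratios arbitrarily close to $1$. Whether they give some constant ratio remains open. It would also be interesting to determine which of these guarantees can be attained in polynomial time for explicitly given knapsack instances.
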